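\documentclass[a4paper,runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newtheorem{fact}{Fact}
\newcommand*{\cost}[1]{\operatorname{cost}(#1)}
\newcommand*{\Edyn}[1]{E^{#1}_{\mathrm{dyn}}}
\newcommand*{\Esys}[1]{E^{#1}_{\mathrm{sys}}}
\newcommand*{\Esleep}[1]{E^{#1}_{\mathrm{sleep}}}
\newcommand*{\Vrej}[1]{V^{#1}_{\mathrm{rej}}}
\newcommand*{\scrit}{s_{\mathrm{cr}}}
\newcommand*{\smax}{s_{\max}}
\newcommand*{\dd}{\,\mathrm{d}}

\title{Sleep on It: Asymptotically Optimal Deterministic Speed Scaling with Job Values \& a Sleep State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Speed Scaling with Job Values \& a Sleep State}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider online deadline scheduling on one processor that draws power $s^\alpha+\beta$ at speed $s$, where $\alpha\geq2$. It may sleep for free and pays $\gamma$ for each wake-up. Jobs have values, and the goal is to minimize the energy plus the value of all unfinished jobs. Cord-Landwehr, Kling, and Mallmann-Trenn introduced this problem and achieved a competitive ratio of $\alpha^\alpha+2e\alpha$ plus a term that grows linearly with the largest value density of a job.

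We give a deterministic algorithm whose ratio depends on $\alpha$ alone. Our bound is $4$ for $\alpha=2$, less than $4.28$ for $\alpha=3$, and
\[
\frac{e^{\alpha-1}}{\alpha}\Bigl(1+\frac{\ln^2\alpha}{2\alpha}+O\Bigl(\frac{\ln\alpha}{\alpha}\Bigr)\Bigr)
\]
as $\alpha\to\infty$. We prove a lower bound with the same expansion for all deterministic algorithms. While the processor sleeps, our algorithm postpones the decision to accept or reject a job. For $\beta,\gamma>0$ this is unavoidable: every algorithm that decides at release time has a ratio at least linear in the value density, even if it uses randomization and remembers its past. We also extend the algorithm to processors with a maximum speed, losing a factor that depends on the jobs' penalty ratio.
\end{abstract}

\section{Introduction}
A processor can save energy by running slowly or by going to sleep. If jobs have values, there is a third option, which is to leave a job undone and pay for it. These options interact. Waking up may be far too expensive for any single job and still be a bargain for many jobs together. Whether jobs can share a wake-up depends on their deadlines, on the speed they would require, and on jobs that have not arrived yet.

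Cord-Landwehr, Kling, and Mallmann-Trenn~\cite{CKM} proposed a model with all three options. Their main theorem yields the competitive ratio
\begin{equation}\label{eq:old}
\alpha^\alpha+2e\alpha+\delta_{\max}\frac{\scrit}{P(\scrit)} .
\end{equation}
Here $P(s)=s^\alpha+\beta$ is the power function, $\scrit$ minimizes $P(s)/s$, and $\delta_{\max}$ is the largest ratio of a job's value to its work. The last term is unbounded even for a fixed processor. They showed that it is necessary for \emph{rejection-oblivious} algorithms, which decide on a job at its arrival and ignore their earlier decisions. They asked whether one can do better by using those decisions or by rejecting jobs at a later time. We answer both parts of this question, and we determine the best deterministic ratio up to a factor that tends to one as $\alpha$ grows.

\subsubsection{History \& Related Work.}
Speed scaling with deadlines goes back to Yao, Demers, and Shenker~\cite{YDS}, in whose model all jobs must be finished and $\beta=\gamma=0$. Bansal, Kimbrel, and Pruhs~\cite{BKP} showed that the algorithm Optimal Available (OA) of~\cite{YDS} has ratio $\alpha^\alpha$, and they designed an algorithm with ratio $2(\frac{\alpha}{\alpha-1})^\alpha e^\alpha$. Bansal, Chan, Katz, and Pruhs~\cite{BCKP} improved the upper bound for small $\alpha$ and proved the deterministic lower bound $e^{\alpha-1}/\alpha$.

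The sleep state was added by Irani, Shukla, and Gupta~\cite{ISG}. For this model, still without values, Han et al.~\cite{Han} obtained the ratio $\max(4,\alpha^\alpha+2)$, which Nguyen~\cite{Nguyen} sharpened to $\max(4,\alpha^\alpha)$. Kumar and Shannigrahi~\cite{KS} obtained $\max(4,2+(2-1/\alpha)^\alpha2^{\alpha-1})$. The offline problem has a fully polynomial approximation scheme~\cite{AHO}. Wake-up costs on parallel processors of fixed speed were recently studied by Bidlingmaier~\cite{Bid}.

Job values without a sleep state were considered by Pruhs and Stein~\cite{PS} and by Chan, Lam, and Li~\cite{CLL}. The latter achieved $\alpha^\alpha+2e\alpha$ for energy plus lost value. Kling and Pietrzyk~\cite{KP} lowered this to $\alpha^\alpha$, even on several processors. Both algorithms decide on each job at its arrival. The effect of such early commitment has been studied for throughput maximization at fixed speed~\cite{CEMSS}. For the model with both values and a sleep state, we know of no published improvement of~\eqref{eq:old}.

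\subsubsection{Our Contribution.}
For $\alpha\geq2$, let $L$ be the positive solution of the first equation below, and let $\rho_\alpha$ be given by the second:
\begin{equation}\label{eq:L}
(\alpha-1)L^\alpha=1-e^{-(\alpha-1)L},\qquad \rho_\alpha:=e^{(\alpha-1)L}.
\end{equation}
Our main result (Theorem~\ref{thm:main}) is a deterministic $\max(4,\rho_\alpha)$-competitive algorithm for all $\beta,\gamma\geq0$ and arbitrary jobs. The table compares this bound with the part of~\eqref{eq:old} that does not depend on the jobs.
\begin{center}
\renewcommand{\arraystretch}{1.25}\setlength{\tabcolsep}{7pt}
\begin{tabular}{l|cccc}
 & $\alpha=2$ & $\alpha=3$ & $\alpha\to\infty$ & additional term\\\hline
\cite{CKM} & $14.88$ & $43.31$ & $(1+o(1))\,\alpha^\alpha$ & $\delta_{\max}\scrit/P(\scrit)$\\
Theorem~\ref{thm:main} & $4$ & $4.28$ & $(1+o(1))\,e^{\alpha-1}/\alpha$ & none
\end{tabular}
\end{center}
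Since $\rho_\alpha<e^{\alpha-1}$, our bound is also at most the bounds of~\cite{Nguyen,KS,KP}, each of which covers only values or only a sleep state. For large $\alpha$ it is exponentially smaller than all three.

No deterministic algorithm can beat our ratio by more than a factor $1+O(\ln\alpha/\alpha)$ as $\alpha\to\infty$ (Theorem~\ref{thm:large}). This fixes both the leading and the second-order term of the optimal ratio. For $\beta,\gamma>0$ we also give a deterministic lower bound of $3$ for every $\alpha\geq2$ (Theorem~\ref{thm:three}).

Our algorithm may keep a job undecided while the processor sleeps, which the formal model of~\cite{CKM} permits. It finishes every job that it starts. Theorem~\ref{thm:prompt} shows that for $\beta,\gamma>0$ the last term of~\eqref{eq:old} is a lower bound for \emph{all} algorithms that decide at release time, randomized ones included. So memory alone does not remove this term, whereas late decisions do. Section~\ref{sec:bounded} treats processors with a maximum speed.

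The algorithm is not based on OA. It simulates a fixed-speed machine for every speed and mixes their schedules. Several of its ingredients are known. The machines are loaded by the greedy algorithm for polymatroids~\cite{Edmonds}, a structure used for offline speed scaling in~\cite{SSS}. The logarithmic mixing density is familiar from randomized doubling~\cite{CK}. Our threshold speeds are rescaled versions of the profitable speeds of~\cite{CLL,PS}, and our job prices play the role of the dual variables in~\cite{GKP,KP}. Procrastinating during sleep and idling for a time proportional to $\gamma/\beta$ are taken from~\cite{ISG,Han}.

\section{Model \& Preliminaries}\label{sec:model}
We use the model of~\cite{CKM}, with parameters $\alpha\geq2$ and $\beta,\gamma\geq0$. The processor starts asleep at time $0$. When awake, it can run at any speed $s\geq0$ and draws power $P(s)=f(s)+\beta$, where $f(s):=s^\alpha$. When asleep, it does no work and draws no power. Each wake-up costs $\gamma$. The \emph{critical speed} $\scrit$ is given by $(\alpha-1)\scrit^\alpha=\beta$.

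An instance is a finite set of preemptable jobs, numbered in order of arrival. Job $j$ becomes known at its release time $r_j\geq0$. It has a deadline $d_j>r_j$, work $w_j>0$, value $v_j\geq0$, and \emph{value density} $\delta_j:=v_j/w_j$. It is finished if it receives $w_j$ units of work during its \emph{window} $[r_j,d_j)$, and it is \emph{rejected} otherwise. A schedule $S$ with speed function $s(t)$ has cost
\[
\cost{S}=\Edyn{S}+\Esys{S}+\Esleep{S}+\Vrej{S}.
\]
The \emph{dynamic energy} $\Edyn{S}$ is $\int f(s(t))\dd t$. The \emph{system energy} $\Esys{S}$ is $\beta$ times the time spent awake. The term $\Esleep{S}$ is $\gamma$ times the number of wake-ups, and $\Vrej{S}$ is the value of the rejected jobs. An online algorithm is $R$-competitive if, on every instance, its (expected) cost is at most $R$ times the optimal cost.

\subsubsection{Feasibility \& Greedy Allocations.}
We need the classical feasibility criterion of Horn~\cite{Horn}. The version for varying speed follows by measuring time in units of work.

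\begin{fact}\label{fact:edf}
Fix a locally integrable speed function $s(t)$. Amounts of work $z_j\geq0$ can be processed within the jobs' windows if and only if, for every interval $I$, the amounts of the jobs with window in $I$ sum to at most $\int_Is(t)\dd t$. This holds whether or not jobs may share the processor. If the condition is met, earliest deadline first (EDF) processes all amounts in time.
\end{fact}

Given a set of jobs and a constant speed $x\geq0$, the \emph{greedy allocation} considers the jobs in order of arrival. It gives job $j$ the largest amount $a_j\in[0,w_j]$ for which the amounts chosen so far are feasible at speed $x$. Thus $a_j$ is known at time $r_j$.

\begin{lemma}[Greedy Allocation]\label{lem:greedy}
\begin{enumerate}[(a)]
\item If $a_j<w_j$, there is an interval $I\supseteq[r_j,d_j)$ such that the amounts $a_i$ of the jobs $i\leq j$ with window in $I$ sum to $x|I|$.
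\item If amounts $z_j\in[0,w_j]$ are feasible at speed $x$, then $\sum_jz_j\leq\sum_ja_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Fact~\ref{fact:edf} it suffices to check the finitely many intervals from a release time to a deadline. One of them prevents an increase of $a_j$, which gives~(a).

For (b), let $a(I)$ be the total amount of the jobs with window in $I$, and call $I$ tight if $a(I)=x|I|$. If two tight intervals $I,I'$ intersect, then
\[
a(I\cup I')+a(I\cap I')\geq a(I)+a(I')=x|I\cup I'|+x|I\cap I'|,
\]
so their union is tight. By (a), there are disjoint tight intervals such that each job with $a_j<w_j$ has its window in one of them. The jobs inside such an interval $I$ receive at most $x|I|=a(I)$ under $z$. All other jobs satisfy $z_j\leq w_j=a_j$.
\qed
\end{proof}

\subsubsection{The Constants.}
The equation for $L$ in~\eqref{eq:L} can be written as
\begin{equation}\label{eq:L2}
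L^{\alpha-1}=\int_0^1e^{-(\alpha-1)L\theta}\dd\theta .
\end{equation}
The left side increases in $L$ and the right side decreases. Comparing them at $0$ and $1$ shows that the solution is unique and lies in $(0,1)$. From now on we write $\rho:=\rho_\alpha$ and $c:=\max(4,\rho)$. Note that $(\alpha-1)L^\alpha=1-1/\rho$. Numerically, $\rho_2\approx2.043$ and $\rho_3\approx4.273$.

\begin{lemma}[Constants]\label{lem:const}
We have \textup{(a)} $\rho\geq2^{\alpha-1}\geq\alpha$, \textup{(b)} $L\leq1-1/c$, and \textup{(c)} $\rho=\frac{e^{\alpha-1}}{\alpha}\bigl(1+\frac{\ln^2\alpha}{2\alpha}+O(\frac{\ln\alpha}{\alpha})\bigr)$ as $\alpha\to\infty$.
\end{lemma}
\begin{proof}
(a) Jensen's inequality applied to~\eqref{eq:L2} gives $L\geq e^{-L/2}$. As $\ln2<2^{-1/2}$, this forces $L>\ln2$.

(b) For $\alpha\geq4$ we use $L^\alpha\leq1/(\alpha-1)$ and obtain
\[
1-L\geq\frac{1-L^\alpha}{\alpha}\geq\frac{\alpha-2}{\alpha(\alpha-1)}\geq\frac{2}{3\alpha}\geq2^{1-\alpha}\geq\frac1c .
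\]
For $\alpha\leq4$, consider the convex function $y\mapsto\int_0^1(\frac43e^{-3\theta/4})^y\dd\theta$. It equals $1$ at $y=0$ and $\frac{256}{243}(1-e^{-9/4})<1$ at $y=3$, so it is at most $1$ at $y=\alpha-1$. Hence the left side of~\eqref{eq:L2} is at least the right side at the point $3/4$, and $L\leq3/4\leq1-1/c$.

(c) Write $L=e^{-z/\alpha}$. By (a), $z=\ln(\alpha-1)-\ln(1-1/\rho)=\ln\alpha+O(1/\alpha)$. Therefore $\ln\rho=(\alpha-1)e^{-z/\alpha}=\alpha-1-\ln\alpha+\frac{\ln^2\alpha}{2\alpha}+O(\frac{\ln\alpha}{\alpha})$.
\qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We first identify what an algorithm must do to escape the dependence on $\delta_{\max}$. Then we bound the ratio of arbitrary deterministic algorithms. The upper bound in Section~\ref{sec:alg} can be read independently of this section.

\subsection{Algorithms that Decide at Release Time}
Call an algorithm \emph{prompt} if, at the release of each job, it either gives the job up for good or commits to finishing it. The choice may depend on the whole history. The algorithm of~\cite{CKM} is prompt.

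\begin{theorem}\label{thm:prompt}
Let $\beta,\gamma,\delta>0$. Every prompt algorithm, deterministic or randomized, has competitive ratio at least $\delta\,\scrit/P(\scrit)$ on instances in which all jobs have value density $\delta$.
\end{theorem}
\begin{proof}
We draw a random instance of $n$ jobs, each of value $v\in(0,\gamma]$ and work $w=v/\delta$. Each job is \emph{marked} independently with probability $v/\gamma$. We construct nested intervals $[r_i,D_i)$, starting with $[0,D_1)$. Job $i$ is released at $r_i$ and has deadline $d_i=(r_i+D_i)/2$. The next interval is
\[
[r_{i+1},D_{i+1})=
\begin{cases}
[d_i+\gamma/\beta,\;D_i)&\text{if $i$ is marked,}\\
[r_i+\gamma/\beta,\;d_i)&\text{otherwise.}
\end{cases}
\]
Its length is the same in both cases. We choose $D_1$ so large that the last interval $[r_{n+1},D_{n+1})$ has length at least $nw/\scrit$.

The last interval lies in the window of every unmarked job. One can therefore reject the marked jobs and run all others at speed $\scrit$ after a single wake-up. So the expected optimal cost is at most $\gamma+nwP(\scrit)/\scrit+nv^2/\gamma$.

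The windows of the marked jobs are separated by gaps of length at least $\gamma/\beta$. To work in two of them, the processor must wake up in between or stay awake during a whole gap. It must also wake up before it first works. Hence an algorithm spends at least $\gamma$ per marked job that it accepts. The decision of a prompt algorithm on job $i$ is independent of the mark of $i$. Rejecting costs $v$, and accepting contributes $\gamma\cdot v/\gamma=v$ in expectation. The expected cost is thus at least $nv$, and the ratio is at least
\[
\Bigl(\frac{\gamma}{nv}+\frac{P(\scrit)}{\delta\,\scrit}+\frac v\gamma\Bigr)^{-1}.
\]
Let $n\to\infty$ and then $v\to0$.
\qed
\end{proof}

\subsection{Arbitrary Deterministic Algorithms}
The choice between sleeping and staying awake resembles a task system with two states, for which the optimal deterministic ratio is $3$~\cite{BLS}. The usual averaging argument carries over.

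\begin{theorem}\label{thm:three}
If $\beta,\gamma>0$, every deterministic algorithm has competitive ratio at least $3$.
\end{theorem}
\begin{proof}
Fix an algorithm $A$ and $\varepsilon\in(0,1)$. Put $v=\varepsilon\gamma$ and $\Delta=\varepsilon v/(2+3\beta)$, and consider $n$ consecutive slots of length $\Delta$. Whenever $A$ is asleep just before a slot, we release a job of work $\Delta$ and value $v$ whose window is this slot. Suppose that in these slots $A$ wakes up $a$ times, rejects $b$ jobs, and spends $\ell$ slots entirely awake. Then $\cost A\geq a\gamma+bv+\ell\beta\Delta$. At most $a+b$ slots have a job, and they form at most $a+1$ maximal runs. At most $a+\ell$ slots have no job. Hence $n\leq2a+b+\ell$, and $\cost A\to\infty$ as $n\to\infty$.

Consider three offline schedules. Sleeping throughout costs at most $(a+b)v$. Staying awake in all slots and finishing all jobs costs at most $\gamma+n\beta\Delta+(a+b)\Delta$. Being awake exactly in the slots with a job costs at most $(a+1)\gamma+(a+b)(1+\beta)\Delta$. These costs sum to at most
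\[
2\gamma+\cost A+av+(a+b)(2+3\beta)\Delta\leq2\gamma+(1+2\varepsilon)\cost A .
\]
The optimum is at most a third of this. Let $n\to\infty$ and then $\varepsilon\to0$.
\qed
\end{proof}

For large $\alpha$ we start from the job stream behind the bound $e^{\alpha-1}/\alpha$ of~\cite{BCKP}, in which work with deadline $1$ arrives at rate $1/(1-t)$. We add short jobs that are too valuable to be rejected online, but that an offline schedule can profitably reject once enough further work has arrived.

\begin{theorem}\label{thm:large}
For all sufficiently large $\alpha$ and all $\beta,\gamma\geq0$, every deterministic algorithm has competitive ratio at least
$\frac{e^{\alpha-1}}{\alpha}\bigl(1+\frac{\ln^2\alpha}{2\alpha}-O(\frac{\ln\alpha}{\alpha})\bigr)$. The hidden constant is absolute.
\end{theorem}
\begin{proof}
Let $z=\ln(\alpha/125)$ and $\lambda=e^{-z/(\alpha-1)}$, so that $\alpha\lambda^{\alpha-1}=125$. We prove the lower bound
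\[
R^*:=\frac{e^{(\alpha-1)\lambda}}{125}=\frac{e^{\alpha-1}}{\alpha}\exp\Bigl(\frac{z^2}{2(\alpha-1)}-O\Bigl(\frac{z^3}{\alpha^2}\Bigr)\Bigr),
\]
which has the claimed form. Suppose that the ratio of an algorithm $A$ is smaller than some $R<R^*$.

Put $k=\lceil\alpha(1-\lambda)\rceil=\Theta(\ln\alpha)$ and $\eta=(1-\lambda)/k$. For large $\alpha$ we have $\lambda<1$ and
\begin{equation}\label{eq:large}
1/2\leq\alpha\eta\leq1,\qquad 3/\alpha\leq\lambda/k,\qquad e^{-1}(1-e^{-3/\alpha})\geq1/\alpha .
\end{equation}
Let $n$ be a multiple of $k$ with $h:=\lambda/n\leq3/\alpha^2$, and let $N$ be a multiple of $n$. Write $t_i=1-e^{-ih}$ and $Q=e^{(\alpha-1)h}$. Note that $Q^n=e^{(\alpha-1)\lambda}$. For $0\leq i<N$ we release the following jobs of \emph{index} $i$ at time $t_i$:
\begin{itemize}
\item a \emph{long} job with deadline $1$, work $h$, and a value so large that $A$ must finish it;
\item if $n/k$ divides $i$, a \emph{short} job with deadline $1-e^{-ih-3/\alpha}$, work $\eta$, and value $\alpha\eta Q^i$.
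\end{itemize}
By~\eqref{eq:large}, the short jobs have disjoint windows. For $1\leq m\leq N$, let $I_m$ be the instance formed by the jobs of index less than $m$. Before time $t_m$, algorithm $A$ behaves identically on $I_m$ and $I_N$.

\paragraph{An offline schedule for $I_m$.}
For each index $i<m-n$, reject the short job, if any, and run the long job at constant speed in $[t_i,t_{i+1})$. This interval has length at least $he^{-(i+1)h}$, so the dynamic energy is at most $hQ^{i+1}$. Run the remaining jobs by EDF at speed $\ell=e^{(m-n)h}$. We check the condition of Fact~\ref{fact:edf} for them. Those of index at least $i=m-n+p$, where $0\leq p<n$, have total work at most
\[
(n-p)h+k\eta=1-ph\leq e^{-ph}=\ell(1-t_i).
\]
An interval that ends before time $1$ contains only windows of short jobs. These are disjoint, and each has capacity at least $e^{-\lambda}(1-e^{-3/\alpha})\geq\eta$. So the schedule is feasible. The remaining jobs have work at most $1$ and need dynamic energy at most $Q^{m-n}$. Altogether, dynamic energy and rejected value sum to at most
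\[
U_m:=Q^{m-n}+\sum_{0\leq i<m-n}\pi_iQ^i ,
\]
where $\pi_i=hQ+\alpha\eta$ if $n/k$ divides $i$, and $\pi_i=hQ$ otherwise. We have $Q-1\geq(\alpha-1)h$, $Q\leq e^{3/\alpha}$, and $Q^{n/k}\geq e^2$. Summing two geometric series therefore gives
\begin{equation}\label{eq:U}
Q^{-n}\leq U_m\leq\Bigl(1+\frac{Q}{\alpha-1}+\frac1{1-e^{-2}}\Bigr)Q^{m-n}\leq3Q^{m-n}.
\end{equation}
Being awake during $[0,1)$ adds $\beta+\gamma$. To make this negligible, multiply all works by a large $\Lambda$ and all values by $\Lambda^\alpha$, and measure work and cost in these units. The addition becomes $(\beta+\gamma)/\Lambda^\alpha$. Since the ratio of $A$ is strictly below $R$, we may thus assume that $A$ pays at most $RU_m$ on $I_m$ for every $m$.

\paragraph{Algorithm $A$ finishes all jobs of $I_N$.}
Suppose it misses the short job of index $i$. It then also misses this job on $I_m$ for $m=\min(N,i+\lceil3/(\alpha h)\rceil)$. Here $Q^{m-i}\leq e^{(\alpha-1)(3/\alpha+h)}\leq e^3$. By~\eqref{eq:large} and~\eqref{eq:U},
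\[
Q^i/2\leq\alpha\eta Q^i\leq RU_m\leq3e^3RQ^{i-n}.
\]
As $6e^3<125$, this contradicts $R<R^*$.

\paragraph{Finishing all jobs is too expensive.}
For $0\leq i<N$, let $E_i$ be the dynamic energy that $A$ spends on $I_N$ during $[t_i,t_{i+1})$. For all $m\geq1$ we have $\sum_{i<\min(m,N)}E_i\leq RU_{\min(m,N)}$. Multiply by $(Q-1)Q^{-m}$ and sum over $m$. Using $\sum_{m>i}(Q-1)Q^{-m}=Q^{-i}$ and~\eqref{eq:U}, we get
\begin{align*}
\sum_{i<N}Q^{-i}E_i&\leq RQ^{-n}\Bigl(N(Q-1)+\sum_{i<N}\pi_i+3\Bigr)\\
&=RQ^{-n}Nh\Bigl(\frac{Q-1}{h}+Q+\frac{\alpha(1-\lambda)}{\lambda}+\frac3{Nh}\Bigr).
\end{align*}
Since $t_{i+1}-t_i\leq he^{-ih}$, H\"older's inequality bounds the work done before $t_N$ by
\[
\sum_{i<N}E_i^{1/\alpha}(he^{-ih})^{1-1/\alpha}\leq(Nh)^{1-1/\alpha}\Bigl(\sum_{i<N}Q^{-i}E_i\Bigr)^{1/\alpha}.
\]
Likewise, the work done in $[t_N,1)$ is at most $(RU_NQ^{-N})^{1/\alpha}\leq(3R)^{1/\alpha}$. The total work of $I_N$ is $Nh+(Nk/n)\eta=Nh/\lambda$. Dividing by $Nh$ and letting $N\to\infty$ yields
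\[
\lambda^{-\alpha}\leq Re^{-(\alpha-1)\lambda}\Bigl(\frac{Q-1}{h}+Q+\frac{\alpha(1-\lambda)}{\lambda}\Bigr).
\]
As $n\to\infty$, the last factor tends to $\alpha/\lambda$. Hence $R\geq e^{(\alpha-1)\lambda}/(\alpha\lambda^{\alpha-1})=R^*$, a contradiction.
\qed
\end{proof}

\section{Algorithm \& Analysis}\label{sec:alg}
From now on, $A$ denotes our algorithm and its schedule. It has three parts. The \emph{admission policy} discards jobs that would need too much energy and assigns a price to every job. The \emph{sleep policy} wakes the processor once the jobs that cannot wait any longer are worth $\gamma$ more than their prices. The \emph{scheduling policy} sets the speed.

The algorithm uses the parameters
\[
u:=c^{1/\alpha}\scrit,\qquad x_0:=(1-1/c)\,u,\qquad K:=f'(u),\qquad\kappa:=f'(x_0).
\]
Thus $(\alpha-1)u^\alpha=c\beta$, and all four parameters vanish if $\beta=0$. The speed $u$ is split into a base speed $x_0$ and a reserve $u/c$ for work that accumulates during sleep.

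\begin{lemma}[Parameters]\label{lem:param}
We have \textup{(a)} $\kappa\leq K\leq c\kappa$, \textup{(b)} $Ks/c\leq s^\alpha+\beta/2$ for all $s\geq0$, and \textup{(c)} $\kappa+\beta/x_0\leq K$ if $\beta>0$.
\end{lemma}
\begin{proof}
Recall that $c\geq2^{\alpha-1}\geq\alpha$. Part (a) follows from $(1-1/c)^{\alpha-1}\geq2^{1-\alpha}\geq1/c$. For (b), the maximum of $Ks/c-s^\alpha$ is attained at $s=uc^{-1/(\alpha-1)}$ and equals $\beta c^{-1/(\alpha-1)}\leq\beta/2$. For (c), put $\theta=(\alpha-1)/(c-1)\leq1$, so that $\beta/x_0=\theta u^{\alpha-1}$. Bernoulli's inequality gives $K/\kappa=(1+\frac1{c-1})^{\alpha-1}\geq1+\theta$. Hence $K-\kappa\geq\alpha u^{\alpha-1}\theta/(1+\theta)\geq\theta u^{\alpha-1}$.
\qed
\end{proof}

\paragraph{Reference Machines.}
The \emph{threshold speed} $\sigma_j$ of job $j$ is defined by $f'(\sigma_j)=\delta_j$. For $x\geq x_0$ let $J_x:=\{j\mid\sigma_j>x\}$, and let $a_j(x)$ be the amount that the greedy allocation for $J_x$ at speed $x$ gives to $j\in J_x$. The \emph{reference machine} $M_x$ processes these amounts by EDF at speed $x$, breaking ties by job number. By Fact~\ref{fact:edf} it meets all deadlines. Reference machines are only simulated. They never sleep, and they process $a_j(x)$ whether or not $A$ accepts $j$. Their behavior at time $t$ depends only on the jobs released up to $t$.

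The functions $a_j$ are piecewise linear with $a_j(x)\leq x(d_j-r_j)$, and the set of pairs $(x,t)$ such that $M_x$ runs $j$ at time $t$ is semialgebraic. So all integrals below exist.

\paragraph{Admission Policy.}
A job with $\sigma_j\leq x_0$ is \emph{cheap}. It is rejected at once, and its \emph{price} is $y_j:=v_j/c$. For any other job let $b_j:=a_j(x_0)$. We call $j$ \emph{light} if $b_j=w_j$ and \emph{heavy} if $b_j<w_j$. Define
\[
G_j(X):=b_j+\frac1L\int_{x_0}^X\frac{a_j(x)}{x}\dd x\qquad(x_0\leq X\leq\sigma_j).
\]
If $G_j(\sigma_j)\geq w_j$, the job is \emph{eligible}, and $X_j$ is the smallest $X$ with $G_j(X)=w_j$. In particular, light jobs are eligible and have $X_j=x_0$. If $G_j(\sigma_j)<w_j$, the job is \emph{ineligible}. It is rejected at once, and we put $X_j:=\sigma_j$. The price $y_j$ and the \emph{surplus} $g_j$ of a job that is not cheap are given by
\[
m_j:=\kappa(w_j-b_j)+\int_{x_0}^{\sigma_j}\bigl(w_j-a_j(x)\bigr)f''(x)\dd x,\qquad
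y_j:=m_j+\frac Kcb_j,\qquad g_j:=v_j-y_j .
\]
Let $\mu$ be the measure on $[x_0,\infty)$ with density $f''$ and an additional atom of mass $\kappa-K/c\geq0$ at $x_0$. Since $v_j=w_jf'(\sigma_j)$, we have
\begin{equation}\label{eq:mu}
v_j=\frac Kcw_j+\int w_j\dd\mu,\qquad y_j=\frac Kcw_j+\int(w_j-a_j)\dd\mu,\qquad g_j=\int a_j\dd\mu\geq0,
\end{equation}
where the integrals range over $[x_0,\sigma_j)$.

\paragraph{Sleep Policy.}
The algorithm keeps a timer $T$, initially zero. It runs down at rate $1$ while the processor is awake and is paused during sleep. The arrival of job $j$ adds $\tau_j$ to the timer, where
\[
\tau_j:=cw_j/u\ \text{ if $j$ is light},\qquad\tau_j:=b_j/x_0\ \text{ if $j$ is heavy},\qquad\tau_j:=0\ \text{ if $j$ is cheap}.
\]
If $\beta=0$, there are no light jobs. We then put $\tau_j:=0$ for all jobs and read $2\gamma/\beta$ as $\infty$, so that the processor stays awake after its first wake-up.

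An eligible job that arrives while the processor is awake is accepted as a \emph{regular} job. An eligible job that arrives while it is asleep \emph{belongs} to the current sleep phase. Such a job is \emph{due} at a time $t\geq r_j$ of this phase if it is heavy or if $d_j\leq t+T$. At every time $t$, after handling all arrivals at $t$, the algorithm proceeds as follows.
\begin{description}
\item[Awake:] If $T=0$, go to sleep. This starts a new sleep phase.
\item[Asleep:] Let $D$ be the set of due jobs of this phase, including those already dropped.
\begin{itemize}
\item If $D\neq\emptyset$ and $\sum_{j\in D}g_j\geq\gamma$, wake up and add $2\gamma/\beta$ to $T$. Accept all jobs of the phase that have not been dropped. Those released at time $t$ become \emph{regular}, and the others become \emph{deferred}.
\item Otherwise, stay asleep and \emph{drop} (that is, reject) all jobs of $D$.
\end{itemize}
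\end{description}
During a phase, $t+T$ is non-decreasing and right-continuous. So $D$ only grows, and the wake-up time is well defined. The jobs dropped in a phase form the set $D$ at a moment when the processor stayed asleep. Their total surplus is therefore at most $\gamma$. If a phase never ends, all its jobs are eventually dropped.

\paragraph{Scheduling Policy.}
We assign a rate to each accepted job. After a wake-up, the deferred jobs of the phase receive rate $u/c$, one after another, until each has received its work. A regular job $j$ receives at time $t$ the rate
\begin{equation}\label{eq:rate}
x_0\cdot\mathbf 1[M_{x_0}\text{ runs $j$ at }t]+\frac1L\,\bigl|\{x\in(x_0,X_j)\mid M_x\text{ runs $j$ at }t\}\bigr|,
\end{equation}
where $|\cdot|$ is Lebesgue measure. The speed of the processor is the sum of all rates. At this speed it runs the accepted jobs by EDF.

\begin{proposition}\label{prop:feasible}
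Schedule $A$ works only while it is awake and finishes every accepted job. If $\beta>0$, every job that is due at time $t$ satisfies $d_j\leq t+T$.
\end{proposition}
\begin{proof}
Machine $M_x$ runs job $j$ for $a_j(x)/x$ time units within its window. So the rate~\eqref{eq:rate} integrates over this window to $G_j(X_j)=w_j$. If $\beta=0$, there are no deferred jobs and the processor never returns to sleep, so Fact~\ref{fact:edf} completes the proof. Assume $\beta>0$.

The unfinished work of $M_{x_0}$ is always at most $x_0T$. Indeed, an arrival adds $b_j\leq x_0\tau_j$ to it, it decreases at rate $x_0$ while positive, and $T$ decreases at rate at most $1$. Hence the processor stays awake from the release of a light regular job until $M_{x_0}$ has completed it.

If $j$ is heavy, Lemma~\ref{lem:greedy}(a) shows that $M_{x_0}$ is busy with jobs $i\leq j$ throughout $[r_j,d_j)$. Thus $T\geq d_j-r_j$ right after the arrival of $j$. This proves the statement on due jobs. It also shows that the processor is awake during the whole window of a heavy regular job.

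Finally, consider a wake-up at time $q$, and let $T^-$ be the timer just before $q$. The deferred jobs were released before $q$ and were not due before $q$. So they are light and have deadlines at least $q+T^-$. Each has contributed $cw_j/u$ to $T^-$. At rate $u/c$ they are all complete by time $q+T^-$, and the processor is awake until then.

The rates thus describe a feasible schedule in which jobs share the processor. By Fact~\ref{fact:edf}, with deferred jobs regarded as released upon acceptance, EDF is feasible as well.
\qed
\end{proof}

\subsection{Bounding the Cost by Prices \& Sleep Phases}
Give each sleep phase of $A$ a \emph{weight}. A phase that ends with a wake-up has weight $\gamma$. The weight of a phase that never ends is the total surplus of its jobs, which is at most $\gamma$. Let $W$ be the sum of all weights and let $Y:=\sum_jy_j$. We show that $A$ costs at most $cY+4W$, and in Section~\ref{sec:opt} that every schedule costs at least $Y+W$.

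The next lemma derives both an energy bound and a bound on the lost value from one rearrangement inequality.

\begin{lemma}[Single Job]\label{lem:job}
If $j$ is not cheap, then $\int_{x_0}^{X_j}a_j(x)f''(x)\dd x\leq(\rho-1)m_j$. If $j$ is ineligible, then $v_j\leq\kappa b_j+\rho m_j$.
\end{lemma}
\begin{proof}
We omit the index $j$. Let $m':=\kappa(w-b)+\int_{x_0}^X(w-a)f''\dd x\leq m$. Note that $X>0$, and put $\xi:=e^{-L}X$. Define functions $\varphi,\psi\colon(0,X)\to[0,w]$ by
\[
\varphi(x)=\begin{cases}0&\text{if }x<e^{-L}x_0,\\ b&\text{if }e^{-L}x_0\leq x<x_0,\\ a(x)&\text{if }x\geq x_0,\end{cases}
\qquad\qquad
\psi(x)=\begin{cases}0&\text{if }x<\xi,\\ w&\text{if }x\geq\xi.\end{cases}
\]
Then $\int_0^X\varphi(x)/x\dd x=L\,G(X)\leq Lw=\int_0^X\psi(x)/x\dd x$. The difference $\varphi-\psi$ is non-negative below $\xi$ and non-positive above $\xi$, and $xf''(x)$ is increasing. Consequently,
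\[
\int_0^X(\varphi-\psi)f''\dd x\leq\xi f''(\xi)\int_0^X\frac{\varphi-\psi}{x}\dd x\leq0 .
\]
Using $f'(e^{-L}x)=f'(x)/\rho$ at $x=x_0$ and at $x=X$, we obtain
\[
\frac{\kappa b}{\rho}+m'=\int_0^X(w-\varphi)f''\dd x\geq\int_0^X(w-\psi)f''\dd x=\frac{wf'(X)}{\rho}.
\]
That is, $wf'(X)\leq\kappa b+\rho m'$. For an ineligible job, $wf'(X)=v$, which gives the second claim. The first follows from $\int_{x_0}^Xaf''\dd x=wf'(X)-\kappa b-m'\leq(\rho-1)m'$.
\qed
\end{proof}

\begin{lemma}[Dynamic Energy]\label{lem:dyn}
$\Edyn A\leq\sum_{j\text{ accepted}}\bigl(u^{\alpha-1}b_j+\rho m_j\bigr)$.
\end{lemma}
\begin{proof}
Let $B_t$ be the set of all $x>x_0$ such that at time $t$ machine $M_x$ runs a regular job $j$ with $x<X_j$. The speed of $A$ is $z(t)+|B_t|/L$, where $z(t)$ collects the first terms of~\eqref{eq:rate} and the rates of deferred jobs. At most one deferred job has a positive rate at any time, and $M_{x_0}$ runs at most one job. So $z(t)\leq x_0+u/c=u$, and $u\leq x_0/L$ by Lemma~\ref{lem:const}(b). Since $f$ is convex and $B_t\subseteq(x_0,\infty)$,
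\[
f\Bigl(z(t)+\frac{|B_t|}{L}\Bigr)-f(z(t))\leq\frac{f(x_0+|B_t|)-f(x_0)}{L^\alpha}\leq\frac1{L^\alpha}\int_{B_t}f'(x)\dd x .
\]
Moreover, $f(z(t))\leq u^{\alpha-1}z(t)$, and $\int z(t)\dd t$ is the sum of $b_j$ over the accepted jobs. Now integrate the right side of the display over $t$ and exchange the order of integration. A regular job $j$ contributes
\[
\frac1{L^\alpha}\int_{x_0}^{X_j}\frac{a_j(x)}{x}f'(x)\dd x=\frac{1}{(\alpha-1)L^\alpha}\int_{x_0}^{X_j}a_j(x)f''(x)\dd x\leq\frac{\rho-1}{1-1/\rho}\,m_j=\rho m_j,
\]
by Lemma~\ref{lem:job} and the choice of $L$.
\qed
\end{proof}

\begin{lemma}[Total Cost]\label{lem:total}
$\cost A\leq cY+4W$.
\end{lemma}
\begin{proof}
Let $N$ be the number of wake-ups, so $\Esleep A=\gamma N$. The time spent awake is at most the total amount added to the timer. Hence $\Esys A\leq2\gamma N+\sum_j\beta\tau_j$, which is also true if $\beta=0$. We charge each job $\beta\tau_j$. In addition, we charge an accepted job its term in Lemma~\ref{lem:dyn} and a rejected job its value. Then $\cost A$ is at most $3\gamma N$ plus the sum of all charges.

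If $j$ is not cheap, then $u/c\leq x_0$ and $c\beta=(\alpha-1)u^\alpha$ imply
\begin{equation}\label{eq:tau}
\beta\tau_j\leq(\alpha-1)u^{\alpha-1}b_j=(1-1/\alpha)Kb_j .
\end{equation}
For such a job, recall that $cy_j=Kb_j+cm_j$. There are four cases.
\begin{description}
\item[Case 1:] $j$ is cheap. Its charge is $v_j=cy_j$.
\item[Case 2:] $j$ is accepted. By~\eqref{eq:tau}, its charge is at most $Kb_j+\rho m_j\leq cy_j$.
\item[Case 3:] $j$ is ineligible, and hence heavy. By Lemma~\ref{lem:job}, its charge is at most $\beta\tau_j+\kappa b_j+\rho m_j$. By Lemma~\ref{lem:param}(c), or trivially if $\beta=0$, this is at most $Kb_j+\rho m_j\leq cy_j$.
\item[Case 4:] $j$ is dropped. From~\eqref{eq:tau}, $\alpha\leq c$, and $Kb_j\leq cy_j$ we get $\beta\tau_j\leq(c-1)y_j$. As $v_j=y_j+g_j$, the charge is at most $cy_j+g_j$.
\end{description}
The jobs dropped in a phase have total surplus at most the weight of that phase. Therefore $\cost A\leq cY+W+3\gamma N\leq cY+4W$.
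\qed
\end{proof}

\subsection{Bounding the Optimal Cost from Below}\label{sec:opt}
Let $O$ be any schedule of finite cost. Let $Z$ be the set of jobs that are not cheap and during whose entire window $O$ is asleep. We use one half of the system energy of $O$ to pay for prices and the other half to pay for phases. The surplus of $Z$ links the two estimates.

\begin{lemma}[Prices]\label{lem:prices}
$Y+\sum_{j\in Z}g_j\leq\Edyn O+\frac12\Esys O+\Vrej O$.
\end{lemma}
\begin{proof}
Let $s(t)$ be the speed of $O$, and let $J_{\mathrm{rej}}\supseteq Z$ be the set of jobs it rejects. By replacing useless work with idling, we may assume that $O$ does exactly $w_j$ units of work on each finished job, within its window, and no other work.

Fix $x\geq x_0$. We construct amounts for the jobs of $J_x$ that are feasible at speed $x$. Jobs finished by $O$ are run as in $O$, but at speed $\min(s(t),x)$. This loses at most $\int(s(t)-x)_+\dd t$ units of work. Jobs of $Z$ are run as on $M_x$. There is no conflict, because $O$ sleeps during their windows. By Lemma~\ref{lem:greedy}(b), the total amount is at most $\sum_{j\in J_x}a_j(x)$. Rearranging gives
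\[
\sum_{j\in J_x}\bigl(w_j-a_j(x)\bigr)+\sum_{j\in J_x\cap Z}a_j(x)\leq\int(s(t)-x)_+\dd t+\sum_{j\in J_x\cap J_{\mathrm{rej}}}w_j .
\]
Integrate this with respect to $\mu$. Then add to both sides $Kw_j/c$ for each job that is not cheap and $y_j$ for each cheap job. By~\eqref{eq:mu}, the left side becomes $Y+\sum_{j\in Z}g_j$. A cheap job has $v_j\leq\kappa w_j$, and hence $y_j\leq\min(v_j,Kw_j/c)$. So on the right side, the terms of a rejected job sum to at most $v_j$, and the terms added for finished jobs sum to at most $\int Ks(t)/c\dd t$. Thus
\[
Y+\sum_{j\in Z}g_j\leq\Vrej O+\int F(s(t))\dd t,\qquad\text{where }F(s):=\frac Kcs+\int(s-x)_+\dd\mu(x).
\]
For $s\leq x_0$ we have $F(s)=Ks/c$. For $s>x_0$, Taylor's formula gives $F(s)=Kx_0/c+s^\alpha-x_0^\alpha$. In both cases $F(s)\leq s^\alpha+\beta/2$ by Lemma~\ref{lem:param}(b). Since $F(0)=0$, times at which $O$ sleeps contribute nothing.
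\qed
\end{proof}

\begin{lemma}[Sleep Phases]\label{lem:phases}
$W\leq\Esleep O+\frac12\Esys O+\sum_{j\in Z}g_j$.
\end{lemma}
\begin{proof}
Let $p_i$ be the start of the $i$-th sleep phase of $A$. If $\beta>0$ and the phase ends with a wake-up at time $q_i$, put $H_i:=q_i+T$, where $T$ is the timer just before $2\gamma/\beta$ is added. Otherwise this phase is the last one, and we put $H_i:=\infty$. Let $H_0:=0$. For $i>1$ the timer ensures that
\[
p_i-H_{i-1}\geq2\gamma/\beta .
\]
Let $D_i$ be the set of jobs that become due in phase $i$, up to and including its wake-up. Their total surplus is at least the weight of the phase. By Proposition~\ref{prop:feasible}, their windows lie in $[p_i,H_i)$. We charge the weight, which is at most $\gamma$, according to the first case that applies.
\begin{description}
\item[Case 1:] $O$ sleeps throughout $[p_i,H_i)$. Then $D_i\subseteq Z$, and we charge the surplus of $D_i$.
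\item[Case 2:] $O$ wakes up during $[H_{i-1},H_i)$. We charge this wake-up.
\item[Case 3:] $O$ is awake at some time in $[p_i,H_i)$ and does not wake up during $[H_{i-1},H_i)$. Since $O$ starts asleep, we have $i>1$, and $O$ is awake throughout $[H_{i-1},p_i)$. We charge half of its system energy in this interval, which is at least $\gamma$.
\end{description}
The sets $D_i$ are disjoint, and so are the intervals $[H_{i-1},H_i)$. Hence nothing is charged twice. As all surpluses are non-negative, the claim follows.
\qed
\end{proof}

\subsection{Combining the Bounds}
\begin{theorem}\label{thm:main}
For all $\alpha\geq2$ and $\beta,\gamma\geq0$, the deterministic online algorithm $A$ is $\max(4,\rho_\alpha)$-competitive on a single processor of unbounded speed.
\end{theorem}
\begin{proof}
Adding Lemmas~\ref{lem:prices} and~\ref{lem:phases} gives $Y+W\leq\cost O$ for every schedule $O$. By Lemma~\ref{lem:total} and $c\geq4$, we have $\cost A\leq c\,(Y+W)\leq c\cdot\cost O$.
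\qed
\end{proof}

Together with Lemma~\ref{lem:const}(c) and Theorems~\ref{thm:three} and~\ref{thm:large}, this yields the following.

\begin{corollary}
As $\alpha\to\infty$, the best competitive ratio of a deterministic algorithm is
\[
\frac{e^{\alpha-1}}{\alpha}\Bigl(1+\frac{\ln^2\alpha}{2\alpha}+O\Bigl(\frac{\ln\alpha}{\alpha}\Bigr)\Bigr),
\]
uniformly in $\beta,\gamma\geq0$.
\end{corollary}

\begin{corollary}
Let $\beta,\gamma>0$. The best competitive ratio of a deterministic algorithm lies in $[3,4]$ for $\alpha=2$ and in $[3,4.28]$ for $\alpha=3$.
\end{corollary}

\section{The Case of Bounded Speed}\label{sec:bounded}
Suppose now that neither the online nor the optimal schedule may exceed a speed $\smax>0$. Following~\cite{CLL,CKM}, define the \emph{penalty ratio} $\Gamma:=\max_j\delta_j^{1/(\alpha-1)}/\smax$. The deterministic competitive ratio must grow with $\Gamma$ even without a sleep state~\cite{CLL}. For $\Gamma>1$, the upper bound of~\cite{CKM} is $\alpha^\alpha(1+2\Gamma^{\alpha-1})+\delta_{\max}\scrit/P(\scrit)$. Our algorithm adapts by capping the job values.

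\begin{theorem}\label{thm:bounded}
For all $\alpha\geq2$ and $\beta,\gamma\geq0$, there is a deterministic online algorithm for a processor of maximum speed $\smax$ with competitive ratio at most $\max(4,\rho_\alpha)\cdot\max(1,\Gamma^{\alpha-1})$. It does not need to know $\Gamma$.
\end{theorem}
\begin{proof}
Run $A$ with the values $v_j':=\min(v_j,w_jf'(L\smax))$. All threshold speeds are then at most $L\smax$. If $L\smax\leq x_0$, all jobs are cheap and $A$ never works. Otherwise, in the notation of Lemma~\ref{lem:dyn}, we have $z(t)\leq x_0/L$ and $|B_t|\leq L\smax-x_0$. So the speed never exceeds $\smax$.

By Lemma~\ref{lem:const}(a), $\alpha L^{\alpha-1}\geq\alpha L^\alpha=\frac{\alpha}{\alpha-1}(1-1/\rho)\geq1$. Hence $f'(L\smax)\geq\smax^{\alpha-1}$, which gives $v_j'\leq v_j\leq\max(1,\Gamma^{\alpha-1})\,v_j'$. The true cost of $A$ is therefore at most $\max(1,\Gamma^{\alpha-1})$ times its cost under the capped values. By Theorem~\ref{thm:main}, the latter is at most $c$ times the capped cost of any schedule, and so at most $c$ times the true cost of any schedule that obeys the speed limit.
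\qed
\end{proof}

\section{Conclusion \& Outlook}
The dependence on value densities in~\cite{CKM} comes from deciding on jobs when they arrive. Postponing these decisions during sleep removes it, and the resulting ratio is optimal among deterministic algorithms in its first two asymptotic terms.

Several questions remain. We have not determined the exact ratio for any fixed $\alpha$, and for $\alpha=2$ and $\beta,\gamma>0$ a gap between $3$ and $4$ is left. Our analysis concerns competitiveness only, and we have not studied how to simulate the reference machines efficiently. Theorems~\ref{thm:three} and~\ref{thm:large} do not cover randomized algorithms, which may do better when they are allowed to decide late. Finally, it would be interesting to extend the approach to several processors that sleep independently.

\end{document}
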